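# Coupled Space-filling Design with Mixtures: The Cost of Additional Process Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture experiment with many process variables, it is natural to ask that the mixtures be uniform at every level combination of any $t$ of the $q$ variables. These slices overlap. This paper determines what the overlap costs in energy distance on a mixture region of dimension $d\ge2$. If each run lies in at most $\Delta$ slices, the points of any design can be allocated to the runs so that every slice of size $m$ is within $C\Delta^{1/d}m^{-1-1/d}$ of the full design. This order is sharp, and the least favourable regular arrays cost a factor of order $q^{t/d}$. Every $s$-level orthogonal array of strength $t$ costs a factor of order at least $(1+q/s)^{\lfloor t/2\rfloor/d}$. An explicit algorithm attains this bound for $s=2$ and every $t$, and for $t=2$ and every prime power $s$.

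## 1 Introduction

Xiong, Qin, Huang and Ning (2025) construct mixture designs in which the full design, and the subdesign at each level combination of the process variables, are close to uniform in energy distance. They prove convergence for a fixed number of disjoint slices. Since $q$ variables with $s$ levels give $s^q$ slices, they suggest as future work a combination with coupled designs, which control only one or two variables at a time. This leads to a question that does not seem to have been asked. When each run has to serve many slices, how uniform can those slices be?

Deng, Hung and Lin (2015) introduced marginally coupled designs, and Yang, Lin, Zhou and He (2023) introduced doubly coupled designs. Both require the slices to be Latin hypercubes. Zhang, Yang and Zhou (2021) gave a discrepancy for such designs on a cube. For the energy distance, the best $m$-point set has error of order $m^{-1-1/d}$; see Mak and Joseph (2018) for the problem and Colasanto et al. (2026) for sharp rates. Thinning and twinning extract representative subsets from a given set (Dwivedi and Mackey, 2024; Vakayil and Joseph, 2022). These results leave our question open for two reasons: (1) exact stratification needs a product region and special arrays, and a doubly coupled design of strength two exists only if $q\le s$; (2) the results on energy distance treat one set or disjoint sets.

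This paper finds the factor by which coupling inflates the rate $m^{-1-1/d}$. There are three main results.

1. For an arbitrary family of slices, with each run in at most $\Delta$ of them, the factor is $O(\Delta^{1/d})$. This holds for all slices at once, whatever their number and sizes, and with the full design prescribed.
2. That order is sharp. For $t$-way slices it equals $q^{t/d}$, and some regular fractions force it.
3. A good array roughly halves the exponent. For the best two-level orthogonal array of strength $t$, the factor has exact order $q^{\lfloor t/2\rfloor/d}$. Thus marginal coupling costs a constant, double coupling costs $q^{1/d}$, and triple coupling costs the same order as double coupling.

The first result uses the method by which Guo, Fang and Lu (2026) proved the Komlós conjecture, in the form given by Karingula and Lovett (2026).

Section 2 fixes notation. Section 3 states the results and the algorithm, Section 4 gives examples, and Section 5 concludes. The proofs follow in the supplementary material.

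## 2 Preliminary

### 2.1 Mixture regions and process arrays

Let $\mathcal X$ be a compact convex subset of the simplex of $p$ mixture components. Let $d\ge2$ be its dimension, so that $d=p-1$ for the whole simplex. We identify its affine hull isometrically with $\mathbb R^d$. Write $D$ for its diameter and $F$ for the uniform distribution on it.

A *process array* $Z$ has rows $z_1,\dots,z_n\in\mathbb A^q$, where the $s\ge2$ levels are identified with an abelian group $\mathbb A$. A *mixture design* gives run $i$ a point $x_i\in\mathcal X$. To *allocate* an $n$-point set $\mathcal P$, with repetitions allowed, is to number its points as $x_1,\dots,x_n$. We write $F_{\mathcal P}$ for its empirical distribution and $F_S$ for that of $(x_i)_{i\in S}$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal X$ and $t$.

### 2.2 Overlapping slices

**Definition 1.** Let $J$ be a set of $t$ columns, $1\le t\le q$, and let $a\in\mathbb A^J$. The set
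$$S_{J,a}=\{i: z_{ij}=a_j\text{ for all }j\in J\}$$
is a *$t$-way slice*. The array is an orthogonal array of strength $t$, written $\mathrm{OA}(n,q,s,t)$, if all $t$-way slices have $n/s^t$ runs.

Each run lies in $\binom qt$ of these slices. The case $t=q$ gives the disjoint slices of Xiong et al. (2025).

A character $\chi$ of $\mathbb A^q$ is a product of $q$ characters of $\mathbb A$. Its support is the set of columns whose factor is nontrivial, and $|\chi|$ is the size of the support.

## 3 Coupled space-filling design with mixtures based on energy distance

### 3.1 Coupled energy distance and its decomposition

For a compactly supported signed measure $\nu$ of total mass zero, put
$$\|\nu\|^2=-\iint|x-y|\,d\nu(x)\,d\nu(y)=\kappa_d\int_{\mathbb R^d}\frac{|\hat\nu(\xi)|^2}{|\xi|^{d+1}}\,d\xi ,\tag{1}$$
where $\kappa_d>0$. For the second equality see Székely and Rizzo (2013). This is an inner product norm, and we extend it to complex measures in the usual way. The energy distance is $E(G,G')=\|G-G'\|^2$. It is at most $2\delta$ when $G$ and $G'$ are distributions on a common set of diameter $\delta$.

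Let $e_m$ be the minimum of $E(F,F_{\mathcal P})$ over $m$-point sets in $\mathcal X$. The minimizers are called *representative points*. The following rate is known.

**Lemma 1.** $c\,m^{-1-1/d}\le e_m\le C\,m^{-1-1/d}$.

**Definition 2.** The *$t$-way coupled energy distance* is
$$E_t=\binom qt^{-1}\sum_{|J|=t}\ \sum_{a\in\mathbb A^J}\frac{|S_{J,a}|}{n}\,E(F,F_{S_{J,a}}),$$
where empty slices are omitted.

On an orthogonal array, $E_t$ is the mean error of slices of size $m=n/s^t$. The ratio $E_t/e_m\ge1$ is then the *cost* of coupling.

**Proposition 1.** Put $\Phi(\chi)=\sum_i\chi(z_i)\delta_{x_i}$. If $Z$ is an $\mathrm{OA}(n,q,s,t)$, then
$$E_t=E(F,F_{\mathcal P})+\frac1{n^2}\binom qt^{-1}\sum_{|J|=t}\ \sum_{\substack{\chi\ne1\\ \operatorname{supp}\chi\subseteq J}}\|\Phi(\chi)\|^2 .\tag{2}$$

An $\mathrm{OA}(N,q,s,2)$ is *saturated* if $N=1+q(s-1)$.

**Proposition 2.** Let $Z$ consist of $R$ copies of a saturated $\mathrm{OA}(N,q,s,2)$, and let $S_g$ be the set of $R$ runs that use row $g$. Then
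$$E_1=\Big(1-\frac1q\Big)E(F,F_{\mathcal P})+\frac1q\cdot\frac1N\sum_{g=1}^NE(F,F_{S_g}).\tag{3}$$

The right side is the hybrid criterion of Xiong et al. (2025) with $\lambda=1-1/q$. So the large marginal slices can be uniform only if the much smaller sets $S_g$ are. This is the simplest instance of the cost studied below.

### 3.2 The cost of coupling

#### 3.2.1 Allocate a given design to arbitrary slices

**Theorem 1.** Let $\mathcal S$ be a family of nonempty subsets of $\{1,\dots,n\}$, with each run in at most $\Delta$ of them. Every $n$-point set $\mathcal P\subset\mathcal X$ has an allocation such that
$$E(F_{\mathcal P},F_S)\le C_d\,D\,\Delta^{1/d}\,|S|^{-1-1/d}\qquad\text{for all }S\in\mathcal S,$$
where $C_d$ depends only on $d$.

Since $\mathcal P$ is arbitrary, the full design can be kept exactly optimal. Mixed levels, unbalanced arrays and blocking factors are all covered. The proof rests on the following signing lemma.

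**Lemma 2.** Let $v_{S,i}$, for $S$ in a finite set and $1\le i\le N$, be vectors of norm at most one in a real inner product space. Let $\Delta,k_S,r_S\ge1$. Suppose that:

- for each $i$, at most $\Delta$ of the vectors are nonzero;
- for each $S$, at most $k_S$ of them are nonzero, and they span at most $r_S$ dimensions.

Put $\tau_S=\min(k_S,\Delta r_S)$. There are signs $\varepsilon_i=\pm1$ such that, for all $S$,
$$\Big\|\sum_i\varepsilon_iv_{S,i}\Big\|^2\le600^2\,\tau_S\log(3+\Delta/\tau_S).$$

The Komlós bound, applied to each coordinate, gives only $O(\Delta r_S)$. That suffices at coarse spatial scales, but fine scales need the bound in terms of $k_S$. The closest earlier work is that of Akbas and Sra (2026), who combine the theorem of Guo, Fang and Lu with Gaussian estimates and barriers to treat simultaneous matrix constraints.

#### 3.2.2 Least favourable process arrays

In a regular fraction, replicated or not, the slices are fibres of linear maps. Hence each nonempty $t$-way slice has at least $n/s^t$ runs, as in an orthogonal array of strength $t$.

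**Theorem 2.** Put $m=n/s^t$.

(i) Suppose that every nonempty $t$-way slice of $Z$ has at least $m$ runs. Then any set of $n$ representative points can be allocated so that all these slices satisfy
$$E(F,F_S)\le C\,q^{t/d}m^{-1-1/d}.$$

(ii) Let $s$ be a prime power, $k\ge2$ and $R\ge1$. There is an $R$-fold replicated regular fraction of strength at least two, with $q=t(s^k-1)/(s-1)$ and $n=Rs^{kt}$, on which every mixture design satisfies
$$E_t\ge c\,q^{t/d}m^{-1-1/d}.$$

Part (ii) with $t=1$ shows that the factor $\Delta^{1/d}$ in Theorem 1 cannot be reduced in order.

#### 3.2.3 A lower bound for every orthogonal array

Part of the cost remains when the array and the mixtures are chosen together.

**Theorem 3.** Let $Z$ be any $\mathrm{OA}(n,q,s,t)$ and put $m=n/s^t$. Every mixture design satisfies
$$E_t\ge c\,(1+q/s)^{\lfloor t/2\rfloor/d}\,m^{-1-1/d}.$$

The reason is a local form of the bound of Rao (1947). The runs whose mixtures lie in a small ball form a subarray. If this subarray has far fewer rows than Rao's bound requires, it is as unbalanced as a random array, up to a constant. The energy distance detects this imbalance.

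### 3.3 Construction algorithm attaining the lower bound

Let $2\le t\le q$, let $s$ be a power of a prime $\ell$, and assume that $s=2$ or $t=2$. Put $u=\lfloor t/2\rfloor$, and let $Q$ be the least power of $\ell$ with $Q\ge\max(q,s)$.

Index the columns by $q$ distinct elements $y$ of the field $\mathbb F_Q$. Fix an additive surjection $L:\mathbb F_Q\to\mathbb F_s$. To digits $\alpha_0\in\mathbb F_s$ and $\alpha_1,\dots,\alpha_u\in\mathbb F_Q$ associate the row with entries
$$z_y=\alpha_0+L(\alpha_1y+\alpha_2y^3+\dots+\alpha_uy^{2u-1}).\tag{4}$$
These are the classical arrays from BCH codes and difference schemes (Hedayat, Sloane and Stufken, 1999). Put $N_{-1}=1$ and $N_k=sQ^k$ for $0\le k\le u$, and let $n$ be a multiple of $N_u$.

The algorithm combines these arrays with Hilbert curve stratification (He and Owen, 2016) and nested scrambling (Owen, 1997).

> **Algorithm 1.** Coupled design from a given $n$-point set $\mathcal P\subset\mathcal X$.
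>
> 1. Sort $\mathcal P$ along a Hilbert curve that fills a cube of side $D$ containing $\mathcal X$.
> 2. For $k=-1,0,\dots,u$, cut the list into consecutive blocks of $N_k$ points, called blocks of level $k$.
> 3. In each block of level $k\ge0$, assign the possible values of $\alpha_k$ to its sub-blocks of level $k-1$ by a uniform random bijection. All bijections are independent.
> 4. Give each point the row (4) determined by its digits.

The resulting array always consists of $n/N_u$ copies of (4). Only the allocation is random.

**Theorem 4.** The array of Algorithm 1 is an $\mathrm{OA}(n,q,s,t)$. With probability at least $1/2$, simultaneously for $j=1,\dots,t$,
$$E_j\le E(F,F_{\mathcal P})+C\,(1+q/s)^{\lfloor j/2\rfloor/d}\,(n/s^j)^{-1-1/d},$$
where $C$ depends only on $\mathcal X$, $t$ and $\ell$.

If $\mathcal P$ consists of representative points, one design therefore attains Theorem 3 at every order $j\le t$. For two levels, Theorem 1 also gives a bound on the worst slice.

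**Corollary 1.** Let $s=2$. On the same array, every $n$-point set $\mathcal P\subset\mathcal X$ has an allocation in which all $t$-way slices satisfy
$$E(F_{\mathcal P},F_S)\le C\,q^{\lfloor t/2\rfloor/d}n^{-1-1/d}.$$

**Remark 1.** For $t=2$ and $s$ a power of a fixed prime, the least cost has order $(1+q/s)^{1/d}$. It is bounded exactly when $q=O(s)$. Thus the restriction $q\le s$ of Yang et al. (2023) persists, up to a constant, when exact stratification is relaxed to the optimal order of energy distance.

**Remark 2.** For other $s$ and $t$, take any $\mathrm{OA}(N,q,s,t)$ with $N$ dividing $n$. Assign its rows by independent random bijections to blocks of $N$ consecutive points. Step 2 of the proof of Theorem 4, with a single level, gives
$$\mathbb E\,E_t\le E(F,F_{\mathcal P})+C(N/s^t)^{1/d}(n/s^t)^{-1-1/d}.$$

## 4 Examples

The following comparisons are consequences of the results above and involve no simulation.

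**Example 1.** Place eleven two-level variables in a replicated 12-run Plackett–Burman array. By (3), optimal marginal coupling is exactly the hybrid problem of Xiong et al. (2025) with twelve disjoint slices and $\lambda=10/11$. Here the coupling requirement determines the tuning parameter.

**Example 2.** Let $H$ be the regular saturated two-level array with $N=2^k\ge4$ rows and $q=N-1$ columns. Let $n=2N$.

- If $H$ is run twice, then (3) gives $E_1\ge e_2/q\ge2e_2/n$ for every mixture design. No choice of mixtures improves on the order of independent sampling.
- If $H$ is followed by its foldover, the array is (4) with $u=1$. Theorem 4 gives a design with $E_1\le Cn^{-1-1/d}$.

Two orthogonal arrays of the same size can thus permit different convergence rates.

**Example 3.** Let $\mathcal X$ be the simplex with $p\ge3$ components. Let $s=2$, $t\ge2$, $u=\lfloor t/2\rfloor$ and $0<\epsilon\le1$. The table gives the order of the run size needed for $E_t\le\epsilon$.

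| Design | Order of the run size |
|---|---|
| Same mixtures at all $2^q$ level combinations | $2^q\,\epsilon^{-(p-1)/p}$ |
| Same mixtures at all rows of (4) | $q^u\,\epsilon^{-(p-1)/p}$ |
| Independent uniform mixtures on (4), in expectation | $q^u+\epsilon^{-1}$ |
| Best design on any array of strength $t$ | $q^u+q^{u/p}\,\epsilon^{-(p-1)/p}$ |

In the first two rows all slices have the same distribution, so Lemma 1 applies. The third row uses $\mathbb E\,E(F,F_S)=\mathbb E|Y-Y'|/|S|$ for independent $Y,Y'\sim F$. In the last row, Rao's bound and Theorem 3 give the lower bound, and Theorem 4 gives the upper bound.

## 5 Summary and future research directions

Overlap among slices inflates the optimal energy distance by $O(\Delta^{1/d})$, and this order is sharp. For $t$-way coupling of two-level variables, the cost is of order $q^{t/d}$ on the least favourable regular fractions and $q^{\lfloor t/2\rfloor/d}$ on the best orthogonal arrays.

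Three matters are not settled here.

1. Theorem 3 is not shown to be sharp in general when $s\ge3$ and $t\ge3$. By Remark 2, arrays within a constant factor of Rao's bound would suffice.
2. Theorem 1 is an existence result with a large constant. We give an efficient construction only for the arrays of Section 3.3.
3. For $d=1$, the proof of Theorem 1 loses a squared logarithm.

## Supplementary material: proofs of technical results

### Two cited results

**Lemma S1** (Karingula and Lovett, 2026, Lemma 1.4). Let $\mu$ be a finitely supported distribution on $\mathbb R^N$ with mean $\bar\mu$. Suppose that, for $i=1,\dots,k$, the total variation distance between $\mu$ and its translate by $6w_i$ is at most $1/3$. Then $\bar\mu+\sum_i\varepsilon_iw_i$ lies in the convex hull of $\operatorname{supp}\mu$ for some signs $\varepsilon_i$.

We recall their short proof, which is an induction on $k$ in all dimensions. The case $k=0$ is clear. Put $w=w_k$. Let $\mu'(x,0)$ be half the larger, and $\mu'(x,1)$ half the smaller, of $\mu(x+3w)$ and $\mu(x-3w)$. Then $\mu'$ is a distribution on $\mathbb R^{N+1}$ with mean $(\bar\mu,\beta)$, where $\beta\ge1/3$. Sorting pairs does not increase $\ell_1$ distances, so $\mu'$ satisfies the hypothesis for the vectors $(w_i,0)$, $i<k$.

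By induction, some distribution on $\operatorname{supp}\mu'$ has mean $(\bar\mu+\sum_{i<k}\varepsilon_iw_i,\beta)$. Move each of its atoms at height 0 by $3w$ or $-3w$ into $\operatorname{supp}\mu$. This shifts the mean by $aw$ with $|a|\le2$. Atoms at height 1 can be split between both directions, giving any further shift $bw$ with $|b|\le1$. Choose $b$ so that $a+b=\pm1$. ∎

**Lemma S2** (Hargé, 2004, Theorem 1.1, even case). Let $\gamma$ be a centred Gaussian measure on $\mathbb R^N$. Let $f$ be bounded, even and log-concave, and let $g$ be convex and $\gamma$-integrable. Then $\int gf\,d\gamma\le\int g\,d\gamma\int f\,d\gamma$.

### Proof of Lemma 2

We construct a density that obeys all the constraints and has bounded Fisher information in each coordinate. The use of Fisher information in balancing comes from Smirnov and Vershynin (2026). The covariance $\Omega^{-1}$ below has the ridge form used by Harshaw et al. (2024).

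*Step 1: a Gaussian measure.* Put $A_Sy=\sum_iy_iv_{S,i}$ and $\Omega=I+\Delta^{-1}\sum_SA_S^*A_S$. Then $\Omega_{ii}\le2$. Let $\gamma$ be the centred Gaussian measure with covariance $\Omega^{-1}$.

Let $\lambda_l$ be the nonzero eigenvalues of $A_S^*A_S$. There are at most $r_S$ of them, and their sum is at most $k_S$. Since $\Omega\succeq I+A_S^*A_S/\Delta$,
$$\operatorname{tr}(A_S\Omega^{-1}A_S^*)\le\sum_l\frac{\lambda_l}{1+\lambda_l/\Delta}\le\tau_S .$$
Writing $\eta_l$ for the eigenvalues of $A_S\Omega^{-1}A_S^*$, we obtain
$$\int\exp\Big(\frac{\|A_Sy\|^2}{4\tau_S}\Big)d\gamma=\prod_l\Big(1-\frac{\eta_l}{2\tau_S}\Big)^{-1/2}\le\sqrt2 .\tag{5}$$

*Step 2: barriers.* For $x\ge0$ let $h(x)=\{1-(x-1)_+^3\}_+^3$. This function is $C^2$, equals 1 on $[0,1]$, and vanishes on $[2,\infty)$. On $[0,2)$ put $V=-\log h$. With $a=(x-1)_+$,
$$V'=\frac{9a^2}{1-a^3},\qquad V''=\frac{18a}{1-a^3}+\frac{27a^4}{(1-a^3)^2}.$$
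Hence $V$ is convex and nondecreasing, and
$$h\,(8V''+2V')\le378\cdot\mathbf 1\{x>1\}.\tag{6}$$

Put $\sigma_S^2=4\tau_S\log(3+\Delta/\tau_S)$ and $g_S(y)=\|A_Sy\|^2/\sigma_S^2$. Let $\rho$ be the probability density proportional to
$$e^{-y^T\Omega y/2}\prod_Sh(g_S(y)).$$
Let $\rho_S$ be defined in the same way without the factor for $S$. Each factor $h\circ g_S$ is even and log-concave. By Lemma S2, (5) and Markov's inequality,
$$p_S:=\mathbb P_{\rho_S}(g_S>1)\le\frac{\sqrt2}{3+\Delta/\tau_S}\le\min\Big(\frac12,\frac{\sqrt2\,\tau_S}{\Delta}\Big).$$
Now $\rho=\rho_S\,h(g_S)/\mathbb E_{\rho_S}h(g_S)$, and the denominator is at least $1-p_S$. So (6) gives
$$\mathbb E_\rho\,(8V''+2V')(g_S)\le\frac{378\,p_S}{1-p_S}\le\frac{756\sqrt2\,\tau_S}{\Delta}\le\frac{268\,\sigma_S^2}{\Delta}.\tag{7}$$

*Step 3: Fisher information.* On $\{\rho>0\}$ put $W=-\log\rho$. There $g_S<2$, so $(\partial_ig_S)^2\le8\|v_{S,i}\|^2/\sigma_S^2$. Also $\partial_i^2g_S=2\|v_{S,i}\|^2/\sigma_S^2$. Therefore
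$$\partial_i^2W\le2+\sum_S\frac{\|v_{S,i}\|^2}{\sigma_S^2}\,(8V''+2V')(g_S).$$
At most $\Delta$ terms are nonzero, so (7) gives $\mathbb E_\rho\,\partial_i^2W\le270$.

The density $\rho$ is $C^2$. Its first two derivatives decay rapidly and vanish where $\rho=0$. Hence $\int\partial_i^2\rho=0$, which says that $\mathbb E_\rho(\partial_iW)^2=\mathbb E_\rho\,\partial_i^2W$. By the Cauchy–Schwarz inequality, $\int|\partial_i\rho|\le\sqrt{270}$.

Let $\mathbf e_i$ be the $i$th unit vector. Translation by $\mathbf e_i/25$ thus moves $\rho$ by at most $\sqrt{270}/50<1/3$ in total variation.

*Step 4: signs.* Condition $\rho$ on a centred cube so large that these distances stay below $1/3$. Then round to the nearest point of the grid $(25M)^{-1}\mathbb Z^N$, where $M$ is a positive integer. Rounding commutes with the translations and does not increase total variation.

The resulting distribution is symmetric and finitely supported. For large $M$, its support lies in the convex set $\{y:\|A_Sy\|\le2\sigma_S\text{ for all }S\}$. Lemma S1 with $w_i=\mathbf e_i/150$ gives signs with $\|A_S\varepsilon\|\le300\sigma_S$ for all $S$. ∎

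### Proof of Theorem 1

*Step 1: boxes.* Enclose $\mathcal P$ in a cube of side $D$. Bisect it repeatedly, cycling through the coordinates and giving each cutting hyperplane to one side. Level $j$ has $2^j$ boxes, each of diameter at most $\delta_j=2\sqrt d\,D\,2^{-j/d}$. Let $n_B$ be the number of points in box $B$. If $n_B>0$, let $G_B$ be their empirical distribution.

We send each run $i$ down a chain of boxes $B_0(i)\supset B_1(i)\supset\cdots$, so that every box $B$ receives exactly $n_B$ runs. Put
$$M_j(S)=\sum_{i\in S}G_{B_j(i)}.$$
Then $M_0(S)=|S|F_{\mathcal P}$. For large $j$, each occupied box contains only copies of one point. The chains then define an allocation, and $M_j(S)=|S|F_S$.

Suppose that level $j$ has been chosen. For an occupied box $B$ with halves $B'$ and $B''$, put $\psi_B=G_{B'}-G_{B''}$, or $\psi_B=0$ if one half is empty. Then $\|\psi_B\|^2\le2\delta_j$. For a run $i$ in $B$, put $\theta_i=n_{B'}/n_B$, and let $\xi_i\in\{0,1\}$ indicate that it goes to $B'$. If each half receives the right number of runs, then
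$$M_{j+1}(S)-M_j(S)=\sum_{i\in S}(\xi_i-\theta_i)\,\psi_{B_j(i)}.\tag{8}$$

*Step 2: rounding.* We round one binary digit at a time, as in Lovász, Spencer and Vesztergombi (1986), and preserve counts by pairing, as in Doerr (2006).

Let $\Pi$ be the set of $w\in[0,1]^n$ whose sum over the runs in each box $B$ equals $n_{B'}$. It contains $\theta$. Its vertices are 0–1 vectors, so its dyadic rational points are dense in it.

Take $w\in\Pi\cap2^{-k}\mathbb Z^n$ with $k\ge1$. In each box, the number of runs with $2^kw_i$ odd is even. Pair these runs within their boxes. For a pair $e=(i,i')$ in $B$, put
$$v_{S,e}=\big(\mathbf 1_S(i)-\mathbf 1_S(i')\big)\,\psi_B/\sqrt{2\delta_j}.$$
Apply Lemma 2 with $2\Delta$ in place of $\Delta$, $k_S=|S|$ and $r_S=2^j$. Add $\varepsilon_e2^{-k}$ to $w_i$ and subtract it from $w_{i'}$. The new vector lies in $\Pi\cap2^{-(k-1)}\mathbb Z^n$.

Repeating this step ends at a 0–1 vector $\xi\in\Pi$. Since $\sum_{k\ge1}2^{-k}=1$, for all $S$ we have
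$$\Big\|\sum_{i\in S}(\xi_i-w_i)\psi_{B_j(i)}\Big\|\le600\sqrt{2\delta_j\,\tau_j\log(3+2\Delta/\tau_j)},\qquad\tau_j=\min(|S|,2^{j+1}\Delta).\tag{9}$$
There are finitely many possible $\xi$. Letting $w\to\theta$, we find one for which (9) holds with $w=\theta$. It defines level $j+1$.

*Step 3: summation.* Put $m=|S|$. Suppose first that $m\ge\Delta$, so that the logarithm in (9) is at most $\log5$. By (8) and (9),
$$m\|F_S-F_{\mathcal P}\|\le C_d\sqrt D\,\Big(\sum_{2^j\le m/\Delta}\sqrt\Delta\;2^{j(1-1/d)/2}+\sum_{2^j>m/\Delta}\sqrt m\;2^{-j/(2d)}\Big).$$
Since $d\ge2$, both geometric sums are at most $C_d\sqrt m\,(\Delta/m)^{1/(2d)}$.

If $m<\Delta$, then $\tau_j=m$ for all $j$. Summation gives
$$m\|F_S-F_{\mathcal P}\|\le C_d\sqrt{Dm\log(3+2\Delta/m)},$$
and $\log(3+2x)\le C_dx^{1/d}$ for $x\ge1$. In both cases, squaring and dividing by $m^2$ proves the theorem. ∎

### Proof of Lemma 1

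We use the Fourier method of irregularities of distribution (Beck and Chen, 1987). Let $B(y,r)$ be the ball in $\mathbb R^d$ with centre $y$ and radius $r$, and let $\omega_dr^d$ be its volume. The Fourier transform of its indicator has squared modulus at most $C_dr^{d-1}|\xi|^{-d-1}$. By Plancherel's theorem and (1), for every $r>0$,
$$\|\nu\|^2\ge c\,r^{1-d}\int_{\mathbb R^d}\nu(B(y,r))^2\,dy .\tag{10}$$

From now on write $\nu_S=\sum_{i\in S}(\delta_{x_i}-F)$, so that $\|\nu_S\|^2=|S|^2E(F,F_S)$.

Let $|S|=m$, and choose $r$ with $m\omega_dr^d=\operatorname{vol}(\mathcal X)/2$. A ball $B$ of radius $r$ containing $b$ of the points has $\nu_S(B)^2\ge b/4$. The integral of $b$ over all centres is $m\omega_dr^d$. So (10) gives $\|\nu_S\|^2\ge cmr$, which is the lower bound.

For the upper bound, apply Theorem 1 with one slice of size $m$ to large sets $\mathcal P$ with $E(F,F_{\mathcal P})\to0$. ∎

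### Proof of Proposition 1

For fixed $J$, the distributions $F_{S_{J,a}}$ average to $F_{\mathcal P}$. Hence the mean of $E(F,F_{S_{J,a}})$ over $a$ equals $E(F,F_{\mathcal P})$ plus the mean of $E(F_{\mathcal P},F_{S_{J,a}})$. This is Theorem 1 of Xiong et al. (2025). Fourier inversion on $\mathbb A^J$ gives
$$F_{S_{J,a}}-F_{\mathcal P}=\frac1n\sum_{\chi\ne1,\ \operatorname{supp}\chi\subseteq J}\overline{\chi(a)}\,\Phi(\chi).\tag{11}$$
Apply Parseval's identity and average over $J$. ∎

### Proof of Proposition 2

Evaluate the $N$ characters with $|\chi|\le1$ on the $N$ rows. The resulting square matrix has orthogonal columns of equal norm, so its rows are orthogonal. If two different rows of the array agree in $k$ columns, this says that $1+sk-q=0$. The matrix of agreement counts is therefore
$$\Gamma=\frac Ns\,I+\frac{q-1}s\,\mathbf 1\mathbf 1^T.\tag{12}$$
Summing over all one-way slices gives
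$$\sum_{J,a}\|\nu_{S_{J,a}}\|^2=\sum_{g,g'}\Gamma_{gg'}\langle\nu_{S_g},\nu_{S_{g'}}\rangle .$$
Substitute (12) and divide by $qn^2/s$ to obtain (3). ∎

### Proof of Theorem 2

(i) Apply Theorem 1 with $\Delta=\binom qt$. Then use $E(F,F_S)\le2e_n+2E(F_{\mathcal P},F_S)$ and Lemma 1.

(ii) Let $H$ be the regular saturated array with $N=s^k$ rows and $q_0=(N-1)/(s-1)$ columns. Form all $N^t$ concatenations of $t$ rows of $H$, and use each $R$ times. Let $S_g$ be the set of runs that use concatenation $g$.

Call $J$ *transversal* if it has one column in each of the $t$ copies of $H$. Such sets make up a fraction at least $t!/t^t$ of all $J$. They give $(q_0s)^t$ slices, each of size $m=R(N/s)^t$. With $\Gamma$ the matrix (12) for $H$, we have $\Gamma^{\otimes t}\succeq(N/s)^tI$. Hence
$$\sum_{J\text{ transversal}}\sum_a\|\nu_{S_{J,a}}\|^2=\sum_{g,g'}\Gamma^{\otimes t}_{gg'}\langle\nu_{S_g},\nu_{S_{g'}}\rangle\ge(N/s)^tN^tR^2e_R .$$
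Dividing by $(q_0s)^tm^2$ shows that the mean energy distance of these slices is at least $e_R/q_0^t$. Since $N/s\ge q_0/2$, we have $R\le m(2/q_0)^t$. Lemma 1 now gives $E_t\ge c\,q_0^{t/d}m^{-1-1/d}$, and $q_0=q/t$. ∎

### Proof of Theorem 3

If $t=1$ or $q<s$, Lemma 1 suffices. Suppose first that $t=2u$ and $q\ge s$. The number of characters with $|\chi|=u$ is
$$M=\binom qu(s-1)^u\ge(qs/t)^u .$$

*Step 1: small subarrays are unbalanced.* Let $U$ be a set of $b$ runs. Put
$$\hat U(\chi)=\sum_{i\in U}\chi(z_i),\qquad A_j=\sum_{|\chi|=j}|\hat U(\chi)|^2,$$
$$\Lambda(U)=\binom qt^{-1}\sum_{J,a}\big(|U\cap S_{J,a}|-b/s^t\big)^2 .$$
A given set of $j$ columns lies in a fraction $\binom tj/\binom qj\ge q^{-j}$ of the sets $J$. So Parseval's identity gives
$$\Lambda(U)\ge s^{-t}\sum_{j=1}^tq^{-j}A_j .\tag{13}$$

Let $X$ be the $b\times M$ matrix with entries $\chi(z_i)$, for $i\in U$ and $|\chi|=u$. Each diagonal entry of $XX^*$ equals $M$. As in Welch (1974), we compare Frobenius norms:
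$$bM^2\le\|XX^*\|_F^2=\|X^*X\|_F^2=Mb^2+\sum_{\substack{|\chi'|=|\chi''|=u\\ \chi'\ne\chi''}}|\hat U(\chi'\overline{\chi''})|^2 .\tag{14}$$

We count the representations $\chi=\chi'\overline{\chi''}$ of a character with $|\chi|=j\ge1$. Suppose that $\chi'$ and $\chi''$ are both nontrivial in $k$ columns inside $\operatorname{supp}\chi$ and in $l$ columns outside it. Then $j+k+2l=t$.

There are at most $3^j$ ways to say which of the two is nontrivial in each column of $\operatorname{supp}\chi$. This choice determines $k$ and $l$. The remaining choices number at most $s^k(qs)^l\le q^{t-j}$. Thus (13) and (14) give
$$bM^2\le Mb^2+(3qs)^t\Lambda(U).$$
Since $M^2\ge(qs/t)^t$, it follows that
$$\Lambda(U)\ge c_0\,b\quad\text{whenever }b\le M/2,\qquad c_0=\tfrac12(3t)^{-t}.\tag{15}$$

*Step 2: localization.* Choose $r$ with $n\omega_dr^d=M\operatorname{vol}(\mathcal X)/4$. For a ball $B$ of radius $r$, let $U=\{i:x_i\in B\}$ and $b=|U|$. Then $nF(B)\le M/4$, and
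$$\binom qt^{-1}\sum_{J,a}\nu_{S_{J,a}}(B)^2=\Lambda(U)+s^{-t}\big(b-nF(B)\big)^2 .$$
If $b\le M/2$, the first term is at least $c_0b$ by (15). Otherwise the second term is at least
$$\frac{b^2}{4s^t}\ge\frac{bM}{8s^t}\ge\frac{b}{8t^u}\ge c_0b .$$
Integrate over the centre of $B$ and use (10):
$$E_t=\frac1{nm}\binom qt^{-1}\sum_{J,a}\|\nu_{S_{J,a}}\|^2\ge\frac{c\,r^{1-d}}{nm}\,n\omega_dr^d\ge\frac{c\,r}m .$$
Finally, $r^d\ge cM/n\ge c(q/s)^u/m$. This proves the even case.

*Step 3: odd $t\ge3$.* Fix a column and one of its levels, keep the corresponding runs, and delete that column. The result is an $\mathrm{OA}(n/s,q-1,s,t-1)$ with the same slice size $m$. Each $t$-way slice of $Z$ occurs in exactly $t$ of these $qs$ subarrays. So $E_t$ is the mean of their values of $E_{t-1}$. Apply the even case and use $1+(q-1)/s\ge(1+q/s)/2$. ∎

### Proof of Theorem 4

The row (4) is additive in the digits. Hence each character factors as $\chi(z)=\prod_{k=0}^u\chi_k(\alpha_k)$, with additive characters $\chi_k$. Let $\kappa(\chi)$ be the least $k$ with $\chi_k\ne1$, or $u+1$ if there is none.

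*Step 1: counting characters.* Let $1\le j\le t$ and $0\le k\le u+1$. Let $a_{j,k}$ be the mean, over $|J|=j$, of the number of $\chi\ne1$ supported in $J$ with $\kappa(\chi)\ge k$. We claim that
$$a_{j,k}=0\ \text{ if }k>\lfloor j/2\rfloor,\qquad a_{j,k}\le C\,s^j/N_{k-1}\ \text{ otherwise}.\tag{16}$$
This is clear for $k=0$.

Let $t=2$. The condition $\kappa(\chi)\ge1$ says that the column factors of $\chi$ multiply to the trivial character. This is impossible for $j=1$. For $J=\{y,y'\}$ it leaves the $s-1$ characters $\vartheta(z_y-z_{y'})$ with $\vartheta\ne1$. For these, $\chi_1(\alpha)=\vartheta(L(\alpha(y-y')))$ is nontrivial. So (16) holds.

Let $s=2$ and $k\ge1$, and identify $\chi$ with its support $Y$. The condition $\kappa(\chi)\ge k$ says that $\sum_{y\in Y}y^e=0$ for $e=0$ and for all odd $e$ with $1\le e\le2k-3$, where $0^0=1$. By squaring, the same holds for all $0\le e\le2k-2$. By the Vandermonde determinant, a nonempty set with this property has at least $2k$ elements. This proves the first part of (16).

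The property is preserved under symmetric differences. Two such sets of size $w$ that share $w-k+1$ elements are therefore equal, so there are at most $q^{w-k+1}$ of them. Each lies in a fraction at most $(j/q)^w$ of the sets $J$. Summing over $w\le j$ gives $a_{j,k}\le Cq^{1-k}$. Since $N_{k-1}\le2(2q)^{k-1}$, (16) follows.

Taking $j=t$ and $k=u+1$ shows that every character with $1\le|\chi|\le t$ sums to zero over the array. So the array has strength $t$.

*Step 2: one character.* The Hilbert curve is Hölder continuous with exponent $1/d$ and constant $C_dD$. The $n/N_k$ blocks of level $k$ correspond to parameter intervals with disjoint interiors. By concavity,
$$\sum_{B\text{ of level }k}\operatorname{diam}B\le C\,(n/N_k)^{1-1/d}.\tag{17}$$

Let $\kappa(\chi)=k\le u$, and condition on all digits above level $k$. Write $G_B$ for the empirical distribution of a block. The lower digits do not affect $\chi$, and $\chi_k$ sums to zero. Hence
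$$\Phi(\chi)=N_{k-1}\sum_B\zeta_B\sum_{B'\subset B}\chi_k(\alpha_k(B'))\,(G_{B'}-G_B).$$
Here $B$ has level $k$, $B'$ has level $k-1$, and the $\zeta_B$ are fixed numbers of modulus one.

The terms for different $B$ are independent and have mean zero. Put $K=N_k/N_{k-1}\ge2$. Within a block, the values of $\chi_k$ on two different sub-blocks have covariance $-1/(K-1)$. Also $\sum_{B'}(G_{B'}-G_B)=0$. So the inner sum has expected squared norm
$$\frac K{K-1}\sum_{B'\subset B}\|G_{B'}-G_B\|^2\le4K\operatorname{diam}B .$$
Together with (17), this gives
$$\mathbb E\|\Phi(\chi)\|^2\le C\,N_{k-1}\,n\,(N_k/n)^{1/d}.\tag{18}$$

*Step 3: conclusion.* Insert (16) and (18) into (2). The factors $N_{k-1}$ cancel, and
$$\mathbb E\big[E_j-E(F,F_{\mathcal P})\big]\le\frac{Cs^j}{n}\sum_{k\le\lfloor j/2\rfloor}\Big(\frac{N_k}n\Big)^{1/d}\le C\Big(\frac{N_{\lfloor j/2\rfloor}}{s^j}\Big)^{1/d}\Big(\frac n{s^j}\Big)^{-1-1/d}.$$
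In both cases, $s=2$ and $t=2$, the bound $Q\le\ell\max(q,s)$ gives
$$N_{\lfloor j/2\rfloor}/s^j\le C(1+q/s)^{\lfloor j/2\rfloor}.$$
The $t$ differences $E_j-E(F,F_{\mathcal P})$ are nonnegative. By Markov's inequality, with probability at least $1/2$ none of them exceeds $2t$ times the bound on its mean. ∎

### Proof of Corollary 1

By (16), each $\chi$ with $1\le|\chi|\le t$ induces a nontrivial $\pm1$-valued character of the digit group, which has order $N_u$. So the sets $S_\chi=\{i:\chi(z_i)=1\}$ have size $n/2$, and at most $N_u$ of them are distinct.

Apply Theorem 1 to these sets, with $\Delta=N_u\le2(2q)^u$. Since $\Phi(\chi)/n=F_{S_\chi}-F_{\mathcal P}$, we obtain
$$\|\Phi(\chi)/n\|^2\le Cq^{u/d}n^{-1-1/d}$$
for all such $\chi$. The sum in (11) has fewer than $2^t$ terms, and the triangle inequality finishes the proof. ∎
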